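# Componentwise Minimax Estimation of a Sparse Principal Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparse principal subspace estimation usually report one error for all $k$ components, governed by the smallest eigengap and the largest eigenvalue. We determine how well each component can be recovered under a general covariance. A single estimator, given only $k$ and the feature budget $s$, recovers every leading eigenvector at the rate it would have as the only signal in the data. For Gaussian data, each component pays for its own $s$ loadings, and the selection cost $s\log(ed/s)$ is paid once among all of them. The bound needs no eigengap, involves no condition number, and holds from order $k$ samples onward. For $s\ge4k$, a matching lower bound gives the minimax rate for every spectrum and every monotone norm of the componentwise errors. We also sharpen the recovery theorem for the worst-case retention criterion: with sparse normalizers, its error bound can be squared and its condition number removed. Finally, we give a polynomial-time estimator whose weighted error is optimal at constant relative gap, however unbalanced the leading eigenvalues are.

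## 1 Introduction

Sparse PCA estimates the leading eigenvectors $V=[v_1,\dots,v_k]$ of a $d\times d$ covariance $\Sigma$ from $n$ samples, assuming that $V$ has at most $s$ non-zero rows. When the components share one feature budget, an estimator can serve some of them at the expense of others.

This concern led the authors of [1] to maximize the smallest fraction of variance retained by any component. Their recovery result, Theorem 7 of [1], states that every maximizer $\hat V$ satisfies

$$\sin^2\angle(\hat V,V)\le\frac1\gamma\left[\frac{\lambda_1}{\lambda_k}\Big(\frac{\varepsilon}{\lambda_k}+2\eta\Big)+\frac{\varepsilon}{\lambda_k}\right].\tag{1}$$

Here $\gamma$ is the relative eigengap, $\varepsilon$ is the largest operator-norm error of the sample covariance on $s$ coordinates, and $\eta$ is the relative error of the normalizers. This bound decays like $n^{-1/2}$, grows with $\lambda_1/\lambda_k$, and controls only an average over the components.

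Better bounds are known for other estimators. Write

$$\nu=\lambda_{k+1},\qquad w_j=\frac{\lambda_j\nu}{(\lambda_j-\nu)^2},\qquad m=s\log(ed/s).$$

For a general covariance, Vu and Lei [14, Theorem 3.4] bound the sum of the squared sines of the principal angles by a constant times $(\lambda_1/\lambda_k)\,w_k\,s(k+\log d)/n$. Their sample-size conditions also involve $\lambda_1$. Cai, Ma and Wu obtain $w_k(k(s-k)+m)/n$ for that sum [3] and $w_km/n$ for the largest squared sine [4]. They assume Gaussian data, an isotropic background, spikes of comparable size, and $n\gtrsim m$. Each of these bounds treats every component as if it were the weakest.

We study the errors $\ell_j(U)=\|(I-UU^\top)v_j\|_2$ individually. For Gaussian data we construct an estimator $\hat U$ with at most $s$ non-zero rows such that

$$\sum_{j\in J}\frac{\ell_j(\hat U)^2}{w_j}\ \lesssim\ \frac{s|J|+m}{n}\qquad\text{simultaneously for all }J\subseteq[k].\tag{2}$$

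Taking $J=\{j\}$ gives $\ell_j^2\lesssim w_jm/n$, the minimax rate for a single spike $\lambda_j$ above the background $\nu$.

The gain also appears in the usual aggregate loss. Take $\lambda_1=\dots=\lambda_{k-1}=k+1$, $\lambda_k=2$ and $\nu=1$. The bound of [14] is of order $ks(k+\log d)/n$. The rate of [3], even if it were extended to such spectra, would be $(k(s-k)+m)/n$. We show that the correct rate is $m/n$.

### Contributions

- **A guarantee for each component.** We introduce a worst-case residual criterion and prove (2) for its minimizer (Theorem 2). The bounds for a single component and for the largest angle also hold for sub-Gaussian data.
- **The minimax rate for every spectrum.** The same estimator is optimal, up to absolute constants, for every monotone norm of $(\ell_1,\dots,\ell_k)$ (Theorem 3).
- **A fast rate for the retention criterion.** For the estimator of [1] with sparse normalizers, (1) improves to $C\varepsilon^2/(\gamma\lambda_k)^2$ (Theorem 4).
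- **An efficient estimator free of the condition number.** At constant relative gap, order $s^2\log d$ samples suffice to attain the case $J=[k]$ of (2) in polynomial time, with $s\log d$ in place of $m$ (Theorem 5).

**Notation.** We write $\operatorname{rsupp}(U)$ for the set of non-zero rows of $U$, and $\mathcal V_s^k$ for the $d\times k$ orthonormal matrices with at most $s$ such rows. The projection onto the coordinates in $T$ is $I_T$, and $M_T$ is a principal submatrix. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and entrywise $\ell_1$ norms. As in [1], $\sin^2\angle(U,V)=\frac1k\sum_j\ell_j(U)^2$. The constants $c,C$, and those hidden in $\lesssim$, are absolute.

## 2 Problem formulation

**Setting 1.** Let $k\le s<d$. The covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ with $\nu=\lambda_{k+1}>0$. There is $V\in\mathcal V_s^k$ with $\Sigma V=V\Lambda$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. We put $S^\star=\operatorname{rsupp}(V)$ and $\gamma=1-\nu/\lambda_k$. We observe i.i.d. centred $x_1,\dots,x_n$ with covariance $\Sigma$. The matrix $Y$ has rows $x_i^\top/\sqrt n$, and $\widehat\Sigma=Y^\top Y$.

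The remaining eigenvectors are arbitrary. We allow $\lambda_j=\nu$, in which case $w_j=\infty$ and the bound for that component is empty. The data are *$K$-sub-Gaussian*, for $K\ge1$, if $\|\langle u,x_i\rangle\|_{\psi_2}\le K(u^\top\Sigma u)^{1/2}$ for all $u$. This is the scale-free tail condition used in [14].

**A norm that separates two kinds of noise.** Estimating the loadings perturbs every direction a little. Searching over supports adds a perturbation of bounded total energy. Accordingly, for $\alpha>0$ and $\beta\ge0$, define

$$\|M\|_\diamond=\min\{t\ge0:\ M=M_1+M_2,\ \|M_1\|\le t\alpha,\ \|M_2\|_F\le t\beta\}.$$

Equivalently, $\|M\|_\diamond\le t$ exactly when $\sum_i(\sigma_i(M)-t\alpha)_+^2\le t^2\beta^2$. This norm is monotone in the singular values and satisfies $\|AMB\|_\diamond\le\|A\|\|M\|_\diamond\|B\|$.

**The worst-case residual criterion.** For $U\in\mathcal V_s^k$, let $Q_U$ be the projection of $\mathbb R^n$ onto the range of the scores $YU$. For $|S|\le s$, define the residual

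$$W(U,S)=Y\big(I_{S\cup\operatorname{rsupp}(U)}-UU^\top\big).$$

Let $\widehat L(U)$ be the least $t\ge0$ such that, for every $|S|\le s$, the matrix $W=W(U,S)$ has a decomposition $W=W_1+W_2$ with

$$\|W_1\|\le t,\qquad\|W_2\|_\diamond\le t,\qquad\|Q_UW\|_\diamond\le t.\tag{3}$$

The first two conditions say that the discarded directions have variance at most $t^2$, up to noise. The third says that they are nearly uncorrelated with the retained scores. Our estimator is any

$$\hat U\in\arg\min_{U\in\mathcal V_s^k}\widehat L(U).\tag{4}$$

The minimum is attained (Appendix B.2). No eigenvalue of $\Sigma$ enters the definition.

## 3 Recovery of every component

### 3.1 A deterministic comparison

Let $Z=YV\Lambda^{-1/2}$ be the standardized true scores, and let $O$ be the polar factor of $Z$.

**Lemma 1 (Componentwise comparison).** *Suppose that the singular values of $Z$ lie in $[\frac12,\frac32]$, that $\|Z-O\|_\diamond\le1$, and that $\widehat L(U)$ and $\widehat L(V)$ are at most $\sqrt\nu$. Then there is a matrix $R=[r_1,\dots,r_k]$ with $\|R\|_\diamond\le11$ such that, whenever $\lambda_j>\nu$,*

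$$\ell_j(U)\le\sqrt{w_j}\,\|r_j\|_2,\qquad\big\|(I-UU^\top)[v_1,\dots,v_j]\big\|\le\sqrt{w_j}\,\|R\|$$

*(for the proof, see Appendix B.1).*

The proof turns (3) into a Sylvester equation that splits by columns. Each column involves only its own eigenvalue, which is why neither $\lambda_1$ nor the gap at $k$ affects the other components.

### 3.2 Statistical guarantee under a general covariance

**Theorem 2 (Componentwise recovery).** *Assume Setting 1 and let $\hat U$ solve (4).*

*(i) Let the data be Gaussian, let $n\ge16k$, and take $\alpha=5\sqrt{s/n}$ and $\beta=2\sqrt{m/n}$. With probability at least $1-3e^{-m}-2e^{-n/32}$ there are $\rho_j\ge0$ with $\sum_j\rho_j^2\le m$ such that, for all $j\in[k]$,*

$$\ell_j(\hat U)\le\sqrt{\frac{w_j}n}\,\big(55\sqrt s+22\rho_j\big),\qquad\big\|(I-\hat U\hat U^\top)[v_1,\dots,v_j]\big\|\le77\sqrt{\frac{w_jm}n}.\tag{5}$$

*In particular, (2) holds.*

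*(ii) Let the data be $K$-sub-Gaussian, take $\alpha=CK^2\sqrt{m/n}$ and $\beta=0$, and suppose $\alpha\le1$. With probability at least $1-2e^{-m}$, for all $j\in[k]$,*

$$\ell_j(\hat U)\le\big\|(I-\hat U\hat U^\top)[v_1,\dots,v_j]\big\|\le11\alpha\sqrt{w_j}$$

*(for the proof, see Appendix B.2).*

A component that is too weak to estimate therefore does no harm to the stronger ones. Part (i) also covers $n\ll m$, where only components far above the background can be recovered.

### 3.3 The guarantee is optimal for every spectrum

Call a seminorm $\Phi$ on $\mathbb R^k$ *monotone* if $\Phi(x)\le\Phi(y)$ whenever $|x|\le|y|$ entrywise. Put $h_j^\circ=\min\{1,\sqrt{w_js/n}\}$ and

$$\mathcal H=\Big\{h\in[0,1]^k:\sum_j\frac{h_j^2}{w_j}\le\frac mn\Big\},\qquad r_\Phi=\Phi(h^\circ)+\max_{h\in\mathcal H}\Phi(h).$$

Write $\ell=(\ell_1,\dots,\ell_k)$.

**Theorem 3 (Minimax rate).** *Fix $4k\le s<d$, $n\ge100k$ and any $\lambda_1\ge\dots\ge\lambda_k>\nu>0$. Consider the Gaussian instances of Setting 1 with these parameters.*

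*(i) On every instance, with probability at least $3/4$, the estimator of Theorem 2(i) satisfies $\Phi(\ell(\hat U))\le55\,r_\Phi$ for all monotone $\Phi$ at once.*

*(ii) For every monotone $\Phi$ and every estimator $\tilde U$ of a $k$-dimensional subspace, sparse or not, there is an instance on which $\Phi(\ell(\tilde U))\ge c\,r_\Phi$ with probability at least $3/4$ (for the proof, see Appendix B.3).*

The following rates are special cases. The second also uses the operator-norm bound in (5).

| Squared loss | Minimax rate |
|---|---|
| Component $j$ | $\min\{1,\ w_jm/n\}$ |
| Largest principal angle | $\min\{1,\ w_km/n\}$ |
| Sum over components, when $n\ge w_km$ | $\big(s\sum_jw_j+w_km\big)/n$ |

The hard instances have an isotropic background. An unknown general background therefore costs only a constant factor in all of these losses.

## 4 A fast rate for the retention criterion

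The criterion of [1] is $\widehat R(U)=\min_j\lambda_j(U^\top\widehat\Sigma U)/\kappa_j$. Its normalizers are either *dense*, $\kappa_j=\lambda_j(\widehat\Sigma)$, or *sparse*, $\kappa_j=\max_{|S|\le s}\lambda_j(\widehat\Sigma_S)$. To cover absolute and relative sampling errors together, suppose that

$$|x^\top(\widehat\Sigma-\Sigma)x|\le\delta\,x^\top(\Sigma+\tau I)x\quad\text{whenever }\operatorname{supp}(x)\subseteq S^\star\cup S,\ |S|\le s.\tag{6}$$

**Theorem 4 (Retention controls the angle).** *Assume Setting 1 with $\gamma>0$, and (6) with $\delta\le1/16$ and $\tau\ge0$. Put*

$$\omega=\delta^2\,\frac{(\lambda_k+\tau)(\nu+\tau)}{(\lambda_k-\nu)^2}.$$

*For either choice of normalizers and every $U\in\mathcal V_s^k$,*

$$\sin^2\angle(U,V)\le128\,\omega+\frac4\gamma\log\frac1{\widehat R(U)}.\tag{7}$$

*With sparse normalizers, every maximizer $\hat V$ of $\widehat R$ satisfies $\sin^2\angle(\hat V,V)\le128\,\omega$. If $s\ge2$, both conclusions hold without (6), with $\omega=25\varepsilon^2/(\gamma\lambda_k)^2$ and $\varepsilon=\max_{|S|\le s}\|\widehat\Sigma_S-\Sigma_S\|$ (for the proof, see Appendix B.4).*

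The last statement is deterministic, like (1), and its proof also allows $\nu=0$. It improves the decay from $n^{-1/2}$ to $n^{-1}$ and removes $\lambda_1/\lambda_k$. For $K$-sub-Gaussian data and $n\ge CK^4m$, taking $\tau=0$ gives the bound $CK^4w_km/n$.

With dense normalizers, [1, (S16)] shows that $\widehat R(\hat V)\ge(1-\varepsilon/\lambda_k)/(1+\eta)$. Then (7) gives $C(\varepsilon/\lambda_k+\eta)/\gamma$, again without the condition number.

## 5 An efficient estimator

The next procedure follows the relax-then-iterate design of [16]. It removes the dependence on $\lambda_1$ by whitening the high-variance coordinates inside the penalty, and by orthonormalizing the scores before each truncation.

**Algorithm 1.** The input is $s$, $k$, $K$, $\gamma$ and three independent samples of size $n$. Any known positive lower bound on $\gamma$ may replace $\gamma$ throughout. Let $\Sigma'$ and $\Sigma''$ be the first two sample covariances, and let $Y$ come from the third sample.

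1. Let $H$ index the $s$ largest diagonal entries of $\Sigma'$, and put $\tau_0^2=\max_{i\notin H}\Sigma'_{ii}$. Define a matrix $M$ by $(Mx)_H=(\Sigma'_H)^{-1/2}(\Sigma'x)_H$ and $(Mx)_i=\tau_0x_i$ for $i\notin H$.
2. With $\xi=CK^2\sqrt{\log d/n}$, compute
$$\hat\Pi\in\arg\max\big\{\langle\Sigma'',\Pi\rangle-\xi\|M\Pi M^\top\|_1:\ 0\preccurlyeq\Pi\preccurlyeq I,\ \operatorname{tr}\Pi=k\big\}.$$
Let $U=U_0$ hold its top $k$ eigenvectors.
3. Put $r=\min\{d,\lceil400s/\gamma^2\rceil\}$ and repeat the following update $\lceil2\gamma^{-1}\log n\rceil$ times. Take an orthonormal basis $O_U$ of the range of $YU$. Keep the $r$ longest rows of $Y^\top O_U$ and set the others to zero. Replace $U$ by an orthonormal $k$-frame, supported on the kept rows, whose range contains the columns of the truncated matrix.
4. Perform one more update with $r=s$ and return $U$.

**Theorem 5 (Polynomial time).** *Assume Setting 1 with $\gamma>0$, $\Sigma\succ0$ and $K$-sub-Gaussian data. If $n\ge CK^4\gamma^{-5}s^2\log d$, then with probability at least $1-1/d$ Algorithm 1 returns $U\in\mathcal V_s^k$ with*

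$$\sum_{j=1}^k\frac{\lambda_j}\nu\,\ell_j(U)^2\le\frac{CK^4}{\gamma^4}\cdot\frac{s(k+\log d)}n$$

*(for the proof, see Appendix B.5).*

Since $1/w_j\le\lambda_j/\nu$, this bounds the left side of (2) for $J=[k]$. For constant $K$ and $\gamma$, and $4k\le s\le d^{0.99}$, Theorem 3 shows that the rate is optimal. If also $k\lesssim\log d$, it is optimal for each component separately.

## 6 Limitations

The estimator (4), like the global maximizer in [1], is defined by an exhaustive search. That the selection cost is shared among components in (5) is proved only for Gaussian data. The lower bound assumes $s\ge4k$, and the rates are stated in probability. We do not claim that the powers of $\gamma$ in Theorem 5 are optimal. All our results, like (1), assume that the budget covers the true support.

## 7 Conclusion

When the budget covers the true support, the components need not compete for accuracy. One sparse subspace approximates each of them at its own minimax rate, whatever the background and the other eigenvalues.

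# Supplementary Material

## A Related work

**Rates.** The closest results are [3, 4, 14], compared in Section 1. Rates for individual eigenvectors appear in [2, 12], for separated spikes over an isotropic background. Our loss is the distance from an eigenvector to the estimated subspace, so it needs no separation among the leading eigenvalues.

**Proof ideas.** The idea of accepting a candidate when no further set of $s$ features shows excess variance or correlation comes from [4], where supports are tested against a known isotropic background. Criterion (3) tests subspaces, minimizes over the background level, and uses the norm $\|\cdot\|_\diamond$. Sylvester equations and relative gaps are classical in perturbation theory [6, 11]. Our lower bound adapts the Stiefel embedding of [14] by giving each column its own amplitude.

**Algorithms.** Algorithm 1 builds on variance screening [8], the Fantope relaxation [15], the two-stage scheme of [16], score whitening [3] and the truncation inequality of [7]. The guarantees in [15, 16] depend on $\lambda_1$. The method of [9] avoids semidefinite programming under a general covariance and recovers one direction in the leading eigenspace.

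## B Proofs

We use three standard facts.

**(F1)** [13, Theorem 4.6.1]. For $K$-sub-Gaussian data, fix a subspace of dimension $p$ and let $n\ge p+t$. With probability at least $1-2e^{-t}$, every $x$ in the subspace satisfies
$$|x^\top(\widehat\Sigma-\Sigma)x|\le CK^2\sqrt{(p+t)/n}\;x^\top\Sigma x.$$

**(F2)** [5]. For a standard Gaussian $p\times q$ matrix, the event $\sigma_{\max}>\sqrt p+\sqrt q+t$ has probability at most $e^{-t^2/2}$. If $p\ge q$, so does the event $\sigma_{\min}<\sqrt p-\sqrt q-t$.

**(F3)** [10]. A standard Gaussian vector lies farther than $t$ from a given set of measure at least $1/2$ with probability at most $e^{-t^2/2}$.

We also use polarization. If $A\succcurlyeq0$, $E$ is symmetric and $|x^\top Ex|\le x^\top Ax$ on a subspace, then $|x^\top Ey|\le(x^\top Ax)^{1/2}(y^\top Ay)^{1/2}$ there. Except in B.4, we rescale so that $\nu=1$.

### B.1 Proof of Lemma 1

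Put $T=S^\star\cup\operatorname{rsupp}(U)$, $P=I_T-UU^\top$ and $Q=Q_U$. The matrix $B=PV$ has columns $b_j$ of length $\ell_j(U)$. Let $W=W(U,S^\star)=YP$ and $W_\star=W(V,\operatorname{rsupp}(U))$. Decompose $W=W_1+W_2$ as in (3) with $t=1$.

Set $\tilde Z=Z(Z^\top Z)^{-1}$, so that $Z^\top\tilde Z=I$, $\tilde Z=Q_V\tilde Z$ and $\|\tilde Z\|\le2$. Since $|\sigma^{-1}-\sigma|\le3|\sigma-1|$ for $\sigma\ge\frac12$, we also have $\|\tilde Z-Z\|_\diamond\le3$.

Multiplying $YI_T=Z\Lambda^{1/2}V^\top+W_\star$ on the right by $P$ gives $W=Z\Lambda^{1/2}B^\top+W_\star P$. Therefore

$$B\Lambda^{1/2}=W^\top\tilde Z-PW_\star^\top Q_V\tilde Z.\tag{S1}$$

Since $(I-Q)YU=0$ and $PB=B$,

$$(I-Q)Z=(I-Q)YV\Lambda^{-1/2}=(I-Q)WB\Lambda^{-1/2}.\tag{S2}$$

Let $N=W_1^\top(I-Q)W_1$, so that $0\preccurlyeq N\preccurlyeq I$, and define

$$R=B\Lambda^{1/2}-NB\Lambda^{-1/2}.\tag{S3}$$

By (S1) and (S2),

$$R=-PW_\star^\top Q_V\tilde Z+W_2^\top\tilde Z+W_1^\top(\tilde Z-Z)+W_1^\top QZ+W_1^\top(I-Q)W_2B\Lambda^{-1/2}.$$

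The five terms have $\diamond$-norm at most $2,2,3,3,1$. For the fourth we used $\|QW_1\|_\diamond\le\|QW\|_\diamond+\|W_2\|_\diamond\le2$, and for the fifth $\|B\Lambda^{-1/2}\|\le1$. Hence $\|R\|_\diamond\le11$.

Column $j$ of (S3) reads $(\lambda_jI-N)b_j=\sqrt{\lambda_j}\,r_j$. Thus

$$\|b_j\|_2\le\frac{\sqrt{\lambda_j}}{\lambda_j-1}\|r_j\|_2=\sqrt{w_j}\,\|r_j\|_2.$$

For the matrix $B_j$ of the first $j$ columns, (S3) gives $\|B_j\|\le\|B_j\|/\lambda_j+\|R\|/\sqrt{\lambda_j}$. This is the second claim. ■

### B.2 Proof of Theorem 2

**The minimum exists.** The set $\mathcal V_s^k$ is compact, so it suffices to show that $\widehat L$ is lower semicontinuous. Let $U_i\to U$ with $\widehat L(U_i)\le t$. Eventually $\operatorname{rsupp}(U)\subseteq\operatorname{rsupp}(U_i)$, so $W(U_i,S)I_T\to W(U,S)$ for $T=S\cup\operatorname{rsupp}(U)$. Along a subsequence, $Q_{U_i}$ converges to a projection whose range contains that of $Q_U$. All the conditions in (3) pass to the limit.

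Since $\widehat L(\hat U)\le\widehat L(V)$, it remains to check the hypotheses of Lemma 1 on $V$ and $Z$.

**(i).** The matrix $\sqrt nZ$ is standard Gaussian. Fix $S$. The rows of $\sqrt n\,W(V,S)$ have a covariance of rank at most $2s$ and norm at most $1$. They are independent of $Z$ because $\Sigma V=V\Lambda$. So, jointly with $Z$, the matrix $W(V,S)$ has the law of $GA/\sqrt n$, where $\|A\|\le1$ and $G$ is an $n\times2s$ standard Gaussian matrix independent of $Z$. Also $Q_V=OO^\top$, and $O^\top G$ is a $k\times2s$ standard Gaussian matrix.

We have $\sqrt k+\sqrt{2s}+2\le5\sqrt s$. Apply (F2) with $t=2$ and then (F3) with $t=2\sqrt m$. Each of the following statements fails with probability at most $e^{-2m}$.

- $G/\sqrt n$ is within Frobenius distance $\beta$ of a matrix of norm at most $1+\alpha$.
- $O^\top G/\sqrt n$ is within Frobenius distance $\beta$ of a matrix of norm at most $\alpha$.
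- $Z$ is within Frobenius distance $\beta$ of a matrix whose singular values are all within $\alpha$ of $1$.

The first two give (3) with $t=1$. The third gives $\|Z-O\|_\diamond\le1$, because the vector of singular values is $1$-Lipschitz in the Frobenius norm.

There are at most $e^m$ sets $S$, so the total failure probability is at most $3e^{-m}$. By (F2) with $t=\sqrt n/4$, the singular values of $Z$ lie in $[\frac12,\frac32]$ except with probability $2e^{-n/32}$.

Lemma 1 now gives $R=R_1+R_2$ with $\|R_1\|\le55\sqrt{s/n}$ and $\|R_2\|_F\le22\sqrt{m/n}$. Take $\rho_j=\sqrt n\,\|R_2e_j\|_2/22$ and use $s\le m$.

**(ii).** By (F1) and a union bound over $S$, (6) holds with $\tau=0$ and $\delta=\alpha/2\le\frac12$, with probability at least $1-2e^{-m}$. Then $\|Z^\top Z-I\|\le\delta$ and $\|W(V,S)\|\le1+\delta$. Polarization gives $\|Z^\top W(V,S)\|\le\delta$, so $\|Q_VW(V,S)\|\le2\delta=\alpha$. Lemma 1 applies and gives $\|R\|\le11\alpha$. ■

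### B.3 Proof of Theorem 3

**(i).** Here $m\ge4$ and $n\ge100$, so (5) holds with probability above $3/4$. Since $\ell_j\le1$, it gives $\ell_j\le55h_j^\circ+22\min\{1,\rho_j\sqrt{w_j/n}\}$. The vector of these minima lies in $\mathcal H$.

**(ii).** We use the covariances $\Sigma_V=I+V(\Lambda-I)V^\top$.

**Step 1, divergence.** Let $P_V$ be the law of the sample and put $\theta_j=\lambda_j-1$, so that $\theta_j^2/\lambda_j=1/w_j$. All the $\Sigma_V$ have the same determinant. Hence

$$\mathrm{KL}(P_V\|P_{V'})=\frac n2\Big[\sum_j\frac1{w_j}-\sum_{i,j}\frac{\theta_i\theta_j}{\lambda_i}\langle v_i',v_j\rangle^2\Big]\le\frac n2\sum_j\frac{1-\langle v_j',v_j\rangle^2}{w_j}.\tag{S4}$$

**Step 2, reduction to a small-ball bound.** For $h\in[0,1]^k$, take $v_j=\sqrt{1-h_j^2}\,e_j+h_ju_j$. Here $u_1,\dots,u_k$ is a random orthonormal frame supported on at most $s-k$ of the coordinates $k+1,\dots,d$.

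Suppose that $\ell_j(\tilde U)<\zeta h_j$. Projecting onto those coordinates shows that $u_j$ is within $\zeta$ of a subspace $F$, of dimension at most $k$, determined by $\tilde U$. It is then within $2\zeta$ of a point $f$ in a $\zeta$-net of the unit ball of $F$. The net can be chosen with at most $(3/\zeta)^k$ points.

Suppose that, for each fixed $F$, this has prior probability at most $e^{-L}$. Data processing against the product of the prior and a fixed $P_{V'}$ gives Fano's inequality

$$\Pr\{\ell_j(\tilde U)<\zeta h_j\}\le\frac{\mathbb E\,\mathrm{KL}(P_V\|P_{V'})+\log2}L.\tag{S5}$$

We give two priors for which this probability is at most $1/8$ for every $j$.

**Step 3, known support.** Take $h=h^\circ/2$ and a uniformly random frame on the coordinates $k+1,\dots,s$. Fix $j$ and condition on $u_i$ for $i\ne j$. Let $V'$ be $V$ with $v_j$ replaced by $e_j$. By (S4), the divergence is at most $s/8$.

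The vector $u_j$ is uniform on a sphere of dimension $p=s-2k\ge\max\{2k,s/2\}$. A ball of radius $2\zeta$ covers at most a fraction $(2\zeta)^p$ of this sphere, by monotonicity of surface area for convex bodies. The small-ball probability is therefore at most

$$(3/\zeta)^k(2\zeta)^p\le(12\zeta)^{p/2}.$$

With $\zeta=e^{-16}/12$ we may take $L=4s\ge16$, and (S5) is below $1/8$.

**Step 4, unknown support.** Let $h^\star$ maximize $\Phi$ on $\mathcal H$, and let $C_0$ be a large constant. If $d\le C_0s$, then $h^\star\le\sqrt{\log(eC_0)}\,h^\circ$ entrywise, and Step 3 is enough.

Otherwise take $h=h^\star/10$ and $V'=[e_1,\dots,e_k]$. The divergence is at most $m/200$. Let $q$ be the largest power of two not exceeding $s-k$, so that $q\ge3s/8\ge k$. Place $k$ columns of a normalized $q\times q$ Hadamard matrix on a uniformly random $q$-subset $T$ of $\{k+1,\dots,d\}$, and call them $u_1,\dots,u_k$.

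Take $\zeta=1/8$. For $\|f\|_2\le1$, the set $A=\{i:|f_i|\ge1/(2\sqrt q)\}$ has at most $4q$ elements. Each index in $T\setminus A$ contributes at least $1/(4q)$ to $\|u_j-f\|_2^2$. Thus $\|u_j-f\|_2\le1/4$ forces $|T\cap A|\ge q/2$. The small-ball probability is at most

$$24^k\,2^q\Big(\frac{4q}{d-k}\Big)^{q/2}\le\Big(\frac{Cs}d\Big)^{q/2}\le\Big(\frac{ed}s\Big)^{-q/4},$$

once $C_0$ is large. We may take $L=m/11$, which exceeds $16$ for large $C_0$. Then (S5) is at most $11/200+(\log2)/16<1/8$.

**Step 5, passing to $\Phi$.** For either prior, duality and monotonicity give $a\ge0$ with $\langle a,h\rangle=\Phi(h)$ and $\langle a,x\rangle\le\Phi(x)$ for all $x$. The sum of $a_jh_j$ over the indices with $\ell_j<\zeta h_j$ has mean at most $\Phi(h)/8$. By Markov's inequality, it is at most $\Phi(h)/2$ with probability at least $3/4$. On that event $\Phi(\ell)\ge\zeta\Phi(h)/2$.

Choose the prior with the larger $\Phi(h)$. Some instance in its support achieves the same probability. ■

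### B.4 Proof of Theorem 4

Put $g=\lambda_k-\nu$, $a=\lambda_k+\tau$ and $b=\nu+\tau$. Since $\sin^2\angle\le1$ and $\widehat R\le1$, we may assume $\omega\le1/128$. Then $\delta a\le g/8$. Indeed, if $a\le2b$ then $\delta^2a^2\le2\omega g^2$, and otherwise $a<2g$.

**Step 1, a block-diagonal upper bound.** Let $T=S^\star\cup S$ with $|S|\le s$. In an orthonormal basis of $\mathbb R^T$ that begins with $V$, write

$$\widehat\Sigma_T=\begin{pmatrix}A&F^\top\\F&D\end{pmatrix},\qquad A=V^\top\widehat\Sigma V.$$

By (6), polarization and $\Lambda+\tau I\preccurlyeq(a/\lambda_k)\Lambda$,

$$A\succcurlyeq(1-\gamma/8)\Lambda,\qquad D\preccurlyeq(\nu+g/8)I,\qquad F^\top F\preccurlyeq\frac{\delta^2ab}{\lambda_k}\Lambda\preccurlyeq\tfrac87\gamma\omega g\,A.$$

The inequality $2y^\top Fx\le\frac g2\|y\|_2^2+\frac2g\|Fx\|_2^2$ now yields

$$\widehat\Sigma_T\preccurlyeq\operatorname{diag}(A',\mu I),\qquad A'=(1+3\gamma\omega)A,\qquad\mu=\nu+5g/8.\tag{S6}$$

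Since $A'\succcurlyeq(\lambda_k-g/8)I$, the matrix $\Gamma=I-\mu A'^{-1}$ satisfies $\frac\gamma4I\preccurlyeq\Gamma\preccurlyeq I$.

**Step 2, determinants.** Take $S=\operatorname{rsupp}(U)$, $X=V^\top U$ and $E=I-XX^\top$. Then $0\preccurlyeq E\preccurlyeq I$ and $\operatorname{tr}E=k\sin^2\angle(U,V)$. By (S6) and Sylvester's determinant identity,

$$\begin{aligned}\det(U^\top\widehat\Sigma U)&\le\det\big(\mu I+X^\top(A'-\mu I)X\big)\\&=\det A'\cdot\det\big(I-\Gamma^{1/2}E\Gamma^{1/2}\big)\le\det A'\cdot e^{-\gamma\operatorname{tr}E/4}.\end{aligned}$$

Both kinds of normalizer satisfy $\kappa_j\ge\lambda_j(A)$, by interlacing. The left side is therefore at least $\widehat R(U)^k\det A$. Taking logarithms gives

$$\sin^2\angle(U,V)\le12\omega+\frac4\gamma\log\frac1{\widehat R(U)}.$$

**Step 3, sparse normalizers.** Since $\mu<\lambda_{\min}(A')$, interlacing and (S6) give $\kappa_j\le(1+3\gamma\omega)\lambda_j(A)$. Hence $\widehat R(\hat V)\ge\widehat R(V)\ge(1+3\gamma\omega)^{-1}$, and Step 2 gives $\sin^2\angle(\hat V,V)\le24\omega$.

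**Step 4, absolute error.** Put $\Delta=\widehat\Sigma-\Sigma$. Let $x$ be a unit vector with $t$ non-zero entries, where $s<t\le2s$, and restrict it to a uniformly random $s$-subset of its support. With $p_1=s/t$ and $p_2=s(s-1)/(t(t-1))$, taking expectations gives

$$\Big|p_2\,x^\top\Delta x+(p_1-p_2)\sum_i\Delta_{ii}x_i^2\Big|\le p_1\varepsilon.$$

So $|x^\top\Delta x|\le(2p_1/p_2-1)\varepsilon\le5\varepsilon$. Thus (6) holds with $\tau=5\varepsilon/\delta$ for every $\delta>0$. Let $\delta\to0$. ■

### B.5 Proof of Theorem 5

Put $a=\gamma/20$ and $y(U)^2=\sum_j\lambda_j\ell_j(U)^2$. Each event below follows from (F1) and a union bound. The constants are chosen so that the total failure probability is at most $1/d$.

**Step 1, the preconditioner.** On $(s+1)$-sparse vectors, $\Sigma'$ has relative error $\delta\le CK^2\sqrt{s\log d/n}\le1/(20\sqrt s)$. Among the $s+1$ largest diagonal entries of $\Sigma'$, one has its index outside $S^\star$, where $\Sigma_{ii}\le1$. So $\tau_0^2\le1+\delta$.

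Extend vectors indexed by $H$ by zeros. The $i$-th column of $M^{-1}$ is $(\Sigma'_H)^{-1/2}e_i$ for $i\in H$, and $(e_i-(\Sigma'_H)^{-1}\Sigma'_{H,i})/\tau_0$ otherwise. Each column $z$ is $(s+1)$-sparse and has $z^\top\Sigma'z\le1$, hence $z^\top\Sigma z\le2$. Apply (F1) to the second sample on the span of each pair of columns. It shows that all entries of $M^{-\top}(\Sigma''-\Sigma)M^{-1}$ are at most $\xi/2$ in absolute value.

Define $M_0$ like $M$, but with $(M_0x)_H=(\Sigma'_H)^{1/2}\Sigma_H^{-1}(\Sigma x)_H$. Put $\Sigma_+=V\Lambda V^\top+I-VV^\top$, which dominates both $\Sigma$ and $I$. Then

$$\|M_0x\|_2^2\le(1+\delta)\big(x^\top\Sigma x+\|x\|_2^2\big)\le3\,x^\top\Sigma_+x.\tag{S7}$$

The columns of $M_0$ and $M$ indexed by $H$ agree. For $i\notin H$, let $z_i=e_i-\Sigma_H^{-1}\Sigma_{H,i}$. Then $(\Sigma z_i)_H=0$ and $z_i^\top\Sigma z_i\le\Sigma_{ii}\le\tau_0^2/(1-\delta)$. By polarization,

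$$\|(M_0-M)e_i\|_2=\big\|(\Sigma'_H)^{-1/2}\big((\Sigma'-\Sigma)z_i\big)_H\big\|_2\le2\delta\tau_0.$$

Hence $M_0=(I+E)M$, where each column of $E$ has $\ell_1$ norm at most $2\delta\sqrt s\le1/10$. For every matrix $\Delta$ it follows that

$$\|M_0\Delta M_0^\top-M\Delta M^\top\|_1\le\tfrac14\|M\Delta M^\top\|_1.\tag{S8}$$

**Step 2, the convex program.** Put $\Delta=\hat\Pi-VV^\top$ and $\tilde\Delta=M\Delta M^\top$. The matrix $MV$ is supported on $T=H\cup S^\star$, and $|T|\le2s$. Optimality of $\hat\Pi$, followed by (S8) and (S7), gives

$$\begin{aligned}-\langle\Sigma,\Delta\rangle&\le\tfrac\xi2\|\tilde\Delta\|_1+\xi\big(2\|\tilde\Delta_T\|_1-\|\tilde\Delta\|_1\big)\\&\le2\xi\|(M_0\Delta M_0^\top)_T\|_1\le12s\xi\,\|\Sigma_+^{1/2}\Delta\Sigma_+^{1/2}\|_F.\end{aligned}$$

In a basis beginning with $V$, write $\hat\Pi=\begin{pmatrix}I-A&F^\top\\F&D\end{pmatrix}$ and set $u=\operatorname{tr}(\Lambda A)$. The constraints imply $A\succcurlyeq0$ and $\|D\|_F^2\le\operatorname{tr}D=\operatorname{tr}A\le u$. Since $\hat\Pi^2\preccurlyeq\hat\Pi$, they also imply $F^\top F\preccurlyeq A$. Therefore

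$$\|\Sigma_+^{1/2}\Delta\Sigma_+^{1/2}\|_F^2\le u^2+3u,\qquad-\langle\Sigma,\Delta\rangle\ge u-\operatorname{tr}A\ge\gamma u.$$

So $\gamma u\le12s\xi(u+\sqrt{3u})$. By the assumption on $n$, this gives $u\le C(s\xi/\gamma)^2\le a/4$. If the program is solved only to additive accuracy $\tau_0^2/n$, this bound grows by $C/(\gamma n)$, and still $u\le a/2$.

Now $\lambda_{k+1}(\hat\Pi)\le\|D\|\le\frac12$, so $I-U_0U_0^\top\preccurlyeq2(I-\hat\Pi)$. Hence $y(U_0)^2\le2u\le a$.

**Step 3, events for the third sample.** Condition on $U_0$. The matrix $Y^\top Y$ has relative error at most $a$ on every subspace $\operatorname{range}(U_0)+\mathbb R^T$ with $|T|\le2r$. In particular $\sigma_{\min}(Z)\ge\sqrt{1-a}$.

Applying (F1) to each $\operatorname{span}(V,e_i)$ also gives $\|Q_VY(I-VV^\top)e_i\|_2\le CK^2\sqrt{(k+\log d)/n}$. So for $T\supseteq S^\star$ with $|T|\le2r$, the matrix $W_\star=Y(I_T-VV^\top)$ satisfies

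$$\|W_\star\|\le1+a,\qquad\|Q_VW_\star\|_F\le\rho:=CK^2\sqrt{r(k+\log d)/n}.\tag{S9}$$

The assumption on $n$ ensures that $4\rho/\gamma\le\sqrt a$.

**Step 4, one update.** Let $U$ be the current frame, and suppose $y=y(U)\le\sqrt a$. Put $B=(I-UU^\top)V$. For $x\in\operatorname{range}(B)$ we have $V^\top x=B^\top x$. Thus $x^\top\Sigma x\le(1+y^2)\|x\|_2^2$, and $\|Yx\|_2\le(1+a)\|x\|_2$. Since $(I-Q_U)Z=(I-Q_U)YB\Lambda^{-1/2}$,

$$\phi:=\|(I-Q_U)Q_V\|_F\le\frac{1+a}{1-a}\|B\Lambda^{-1/2}\|_F\le\frac{1+a}{1-a}(1-\gamma)y\le y.$$

Both projections have rank $k$. Hence $\|(I-Q_V)O_U\|_F=\phi$ and $\sigma_{\min}(Z^\top O_U)\ge\sqrt{(1-a)(1-\phi^2)}\ge1-a$.

Let $G=Y^\top O_U$ and $G_0=VV^\top G=V\Lambda^{1/2}Z^\top O_U$. Let $\hat G$ be the truncation of $G$, and let $T$ be the union of $S^\star$ and the kept rows. By (S9),

$$\|I_T(G-G_0)\|_F=\|W_\star^\top O_U\|_F\le\rho+(1+a)\phi.$$

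Suppose that $p\ge1$ rows of $S^\star$ are dropped. At least $r-s+p$ kept rows lie outside $S^\star$. They are at least as long as the dropped rows, and $G_0$ vanishes on them. Since $p/(r-s+p)\le s/r$,

$$\|\hat G-G_0\|_F\le\big(1+\sqrt{s/r}\big)\|I_T(G-G_0)\|_F.$$

If no row of $S^\star$ is dropped, the factor can be taken to be $1$. In step 3 of the algorithm it is therefore at most $1+a$.

The new frame $U'$ satisfies $(I-U'U'^\top)\hat G=0$, so $(1-a)\,y(U')\le\|\hat G-G_0\|_F$. Combining these bounds,

$$y(U')\le\frac{(1+a)^3}{(1-a)^2}(1-\gamma)y+2\rho\le(1-\gamma/2)y+2\rho.$$

**Step 5, conclusion.** The recursion preserves $y\le\sqrt a$. After $\lceil2\gamma^{-1}\log n\rceil$ updates it gives $y\le1/n+4\rho/\gamma$. In the last update the truncation factor is at most $2$, so the output has $y\le C\rho/\gamma$. Squaring and using $r\le Cs/\gamma^2$ proves the theorem. ■
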